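# The Worst-Case Gap of the Closure of Rank Inequalities with a Bounded Right-Hand Side for the Maximum Stable Set Problem

Claude

*Autonomous unpublished manuscript*

A rank inequality states that a stable set contains at most $\alpha(G[U])$ vertices of a set $U$. Coniglio and Gualandi proposed bounding the stability number of a graph by optimizing over all rank inequalities whose right-hand side is at most $\kappa$, and they measured the strength of this bound experimentally.

We determine, up to an absolute constant factor, the largest ratio between this bound and the (unweighted) stability number over all $n$-vertex graphs, for every $1\le\kappa\le n/16$. The ratio is $\Theta(n/\log^2 n)$, as for clique inequalities alone, as long as $\kappa=O(\log\log n)$. After a transition, it is $\Theta(N(\log\log N)^2/\log^2N)$, with $N=n/\kappa$, for $\log n\le\kappa\le n/16$. The main ingredient is a Ramsey-type theorem which finds, in a locally dense graph, $r\kappa$ vertices with stability number at most $\kappa$. It also gives a polynomial local-to-global bound: for fixed $r\ge2$ and large $n/\kappa$, if every $r\kappa$ vertices contain a stable set of size $\kappa+1$, then the graph has a stable set of size $\kappa(n/\kappa)^{\Omega(1/(r\log r))}$. The order of this exponent is optimal when $r$ is large and $\kappa\ge\sqrt n$.

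*Key words*: Integer Programming; Maximum Stable Set Problem; Rank Inequalities; Integrality Gap; Ramsey Theory; Random Graphs

---

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. Its *stability number* $\alpha(G)$ is the largest size of a set of pairwise non-adjacent vertices. For $U\subseteq V$, we write $\alpha(U)$ for the stability number of the induced subgraph $G[U]$. The *Rank Inequality* (RI) associated with $U$ is $\sum_{j\in U}x_j\le\alpha(U)$ (Chvátal 1975). The RIs with a right-hand side (RHS) equal to 1 are the clique inequalities of Padberg (1973).

Coniglio and Gualandi (2022) ordered the RIs by their RHS and studied the closure of those with a RHS of at most $\kappa$. This gives a hierarchy of upper bounds on $\alpha(G)$, which starts at the clique bound and is exact once $\kappa\ge\alpha(G)$. Their experiments show that, on small graphs, the first five levels close much of the gap. They also point out that the tightness of the closure of RIs had not been studied systematically. This leads to the question we address: how fast does the hierarchy converge?

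For $\kappa=1$, the worst ratio between the bound and $\alpha(G)$ is $\Theta(n/\log^2n)$. This goes back to Erdős (1967), and it underlies the approximation algorithm of Boppana and Halldórsson (1992). For fixed $\kappa$, the order is the same, because the subsets of a dense random graph with stability number at most $\kappa$ have logarithmic size; see Bohman et al. (2026) for precise results. The removal of subgraphs with a small stability number, rather than of cliques, is the basis of the algorithm of Feige (2004).

For growing $\kappa$, the question is tied to a problem of Erdős and Hajnal and of Linial and Rabinovich (1994). Let $f(n,s,t)$ be the smallest stability number of an $n$-vertex graph in which every $s$ vertices contain a stable set of size $t$. Bucić and Sudakov (2023) study this function for fixed $s$ and $t$. The work closest to ours is that of Alon and Sudakov (2007), who let $s$ and $t$ grow. For large $t$ and $2t\le s<n/2$, they prove

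$$
\Omega\Big(t\,\frac{\log(n/s)}{\log(s/t)}\Big)\le f(n,s,t)\le O\Big(t\,(n/s)^{2t/(s-t)}\log(n/t)\Big). \tag{1}
$$

They show that the lower bound is tight in certain ranges where $s/t=\Omega(\log n)$, and they ask for the remaining gap to be closed. The smaller values of $s/t$ are the ones that govern the closure of RIs. At $\kappa=\sqrt n$, for instance, their results only place the worst ratio between $\sqrt n\log\log n/\log^2n$ and $\sqrt n/\log n$, up to constants.

*Paper contributions* We determine the worst ratio up to an absolute constant factor for all $1\le\kappa\le n/16$ (Theorem 1). For larger $\kappa$, the ratio is at most 16. The central step is Theorem 2, which finds large subgraphs with a small stability number in a range where neither cliques nor uniform samples suffice. Its proof samples a subgraph with probability proportional to a negative power of its hard-core partition function. The same theorem replaces the logarithmic lower bound in (1), for fixed $s/t$, by a power of $n/t$. We also find the order of the exponent when $s/t$ is a large constant and $t>\sqrt n$ (Corollary 2). As in Coniglio and Gualandi (2022), the objective function is unweighted throughout.

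*Paper outline* Section 2 defines the worst-case gap and states the main theorem. Section 3 treats locally dense graphs. Sections 4 and 5 prove the upper and the lower bound, respectively. Section 6 contains concluding remarks.

## 2. The Closure and Its Worst-Case Gap

All logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, and the constants implicit in $O$, $\Omega$, and $\Theta$ are absolute too. For an integer $\kappa\ge1$, let

$$
\mathrm{UB}_\kappa(G):=\max\Big\{\sum_{j\in V}x_j:\ x\ge0,\ \sum_{j\in U}x_j\le\alpha(U)\ \text{ for all }U\subseteq V\text{ with }\alpha(U)\le\kappa\Big\}.
$$

The *worst-case gap* $\Gamma_\kappa(n)$ is the maximum of $\mathrm{UB}_\kappa(G)/\alpha(G)$ over all graphs on $n$ vertices. The bound is exact if $\alpha(G)\le\kappa$, and it never exceeds $n$. Hence $1\le\Gamma_\kappa(n)\le n/\kappa$ for $\kappa\le n$.

For $\kappa\le n/16$, we set

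$$
N:=\frac n\kappa,\qquad \ell:=\log N,\qquad \lambda:=\log\ell,\qquad q:=\min\Big\{\frac12,\frac\lambda\kappa\Big\},\qquad m:=\min\Big\{\log\frac1q,\lambda\Big\}.
$$

THEOREM 1. *For all integers $n$ and $\kappa$ with $1\le\kappa\le n/16$, we have $\Gamma_\kappa(n)=\Theta(nqm/\ell^2)$. That is,*

$$
\Gamma_\kappa(n)=
\begin{cases}
\Theta\big(n/\ell^2\big)&\text{if }\kappa\le2\lambda,\\[2pt]
\Theta\big(N\lambda\log(\kappa/\lambda)/\ell^2\big)&\text{if }2\lambda\le\kappa\le\ell,\\[2pt]
\Theta\big(N\lambda^2/\ell^2\big)&\text{if }\kappa\ge\ell.
\end{cases}
$$

Thus the first $O(\log\log n)$ levels improve the worst-case gap of the clique bound by no more than a constant factor. At $\kappa=\Theta(\log n)$, the gap has order $n(\log\log n)^2/\log^3n$, which is also the approximation guarantee of Feige (2004).

Since $\lambda\ge1$, we have

$$
\frac1{3\kappa}\le qm\le\frac{\lambda^2}{\kappa}. \tag{2}
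$$

Both sides of the estimate in Theorem 1 are therefore $\Theta(1)$ when $N$ is bounded. In its proof, we assume that $N$ exceeds a sufficiently large absolute constant.

Besides elementary probability and entropy, we use three classical results.

- *Turán's theorem.* Every nonempty $X\subseteq V$ spans at least $|X|^2/(2\alpha(X))-|X|/2$ edges.
- *The bound of Erdős and Szekeres (1935).* A graph with stability number at most $a$ and clique number at most $b$ has fewer than $\binom{a+b}{b}$ vertices.
- *Grothendieck's inequality* (see Alon and Naor 2006). Let $\|M\|_{\infty\to1}$ be the maximum of $x^{\mathsf T}My$ over vectors with entries in $[-1,1]$. For all Euclidean vectors $\xi_u,\eta_v$,
$$\Big|\sum_{u,v}M_{uv}\langle\xi_u,\eta_v\rangle\Big|\le2\|M\|_{\infty\to1}\max_u\|\xi_u\|\max_v\|\eta_v\|.$$

## 3. Rank Inequalities in Locally Dense Graphs

We call $G$ *$(\delta,p)$-dense* if every set $X$ of at least $\delta n$ vertices spans at least $p|X|^2/2$ edges. If $(A_{uv})$ is the adjacency matrix of such a graph, then

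$$
\sum_{u,v\in V}A_{uv}g(u)g(v)\ge p\Big(\big(\textstyle\sum_{u}g(u)\big)^2-\delta^2n^2\Big)\qquad\text{for all }g:V\to[0,1]. \tag{3}
$$

Indeed, (3) holds for the characteristic vector of every set $X$. For general $g$, put each $u$ in $X$ independently with probability $g(u)$, take expectations, and use $\mathbb E|X|^2\ge(\mathbb E|X|)^2$.

THEOREM 2. *There is a constant $C_0$ with the following property. Let $r\ge2$ and $K\ge2$, and let $\kappa\ge C_0r$ be an integer. Let $G$ be a $(\delta,p)$-dense graph on $n$ vertices with*

$$
p\ge\frac{\log r}{K\kappa}\qquad\text{and}\qquad\frac{5r\kappa}{n}\le\delta\le K^{-C_0r\log r}.
$$

*Then there is a set $U\subseteq V$ with $|U|\ge r\kappa$ and $\alpha(U)\le\kappa$.*

In a random graph, a uniform sample of $r\kappa$ vertices has this property only if $p$ has order at least $(\log r)/\kappa$. The theorem compensates for a missing factor $K$ in the density, at a price which does not depend on $\kappa$.

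### 3.1. A random subgraph biased against stable sets

Let $z:=\lceil164r\rceil$, $k:=\lfloor\kappa/41\rfloor$, $s:=zk$, and $L:=128\log(30000K+2)$. For $C_0$ large, we have $k\ge\kappa/82$. Since also $\log z\le9\log r$, the assumptions give

$$
k\ge16z,\qquad 2r\kappa\le s\le\delta n,\qquad kp\,(e^{L/128}-2)\ge40\log z,\qquad \delta\le e^{-83Lz\log z}. \tag{4}
$$

It suffices to find $s/2$ vertices with stability number at most $41k$.

Let $\gamma$ be a parameter with $24\log z\le\gamma\le Lz$, and let $\beta:=\gamma^2/L$. A *configuration* $\omega$ assigns one of the following states to each of the *slots* $1,\dots,s$.

| State | Mass | Activity |
|---|---|---|
| empty | $\delta$ | $0$ |
| low, holding a vertex $v\in V$ | $e^{-\gamma}/n$ | $z$ |
| high, holding a vertex $v\in V$ | $1/n$ | $2z$ |

Two slots are adjacent if they hold adjacent vertices. The activity of a set of slots is the product of the activities of its members. Let $Z(\omega)\ge1$ be the sum of the activities of all stable sets of slots. This is the partition function of the hard-core model, which is commonly used to find large stable sets (see, e.g., Davies et al. 2018). We use it to penalize them.

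The *mass* of $\omega$ is the product of the masses of its states, and its *weight* is its mass times $Z(\omega)^{-\beta}$. Let $\Xi(\gamma)$ be the total weight. We draw $\omega$ from the distribution $\mu$ proportional to the weights. Given $\omega$, we draw a stable set of slots $S$ with probability proportional to its activity. Let

$$
\pi_i:=\mathbb P(i\in S\mid\omega),\qquad\pi_{ij}:=\mathbb P(i,j\in S\mid\omega).
$$

Changing slot $i$ from low to high, with the same vertex, multiplies $Z$ by $1+\pi_i$. Changing it from high to low multiplies $Z$ by $1-\pi_i/2$. In both cases, $\pi_i$ is evaluated before the change.

The two labels sort the slots according to $\pi_i$. High slots seldom belong to $S$. Low slots belong to $S$ often enough that edges between them are strongly favored.

LEMMA 1. *For every slot $i$, $\mathbb E[\pi_i\mathbf 1_{\{i\text{ high}\}}]\le4L/\gamma$.*

*Proof.* Changing slot $i$ from high to low gives

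$$
1\ge\mathbb P(i\text{ low})=\mathbb E\big[\mathbf 1_{\{i\text{ high}\}}e^{-\gamma}(1-\pi_i/2)^{-\beta}\big]\ge e^{-\gamma}\,\mathbb E\big[\mathbf 1_{\{i\text{ high}\}}e^{\beta\pi_i/2}\big].
$$

Hence $\mathbb E\exp(\beta\pi_i\mathbf 1_{\{i\text{ high}\}}/2)\le e^\gamma+1\le e^{2\gamma}$. By Jensen's inequality, the expectation in the statement is at most $4\gamma/\beta=4L/\gamma$. Q.E.D.

LEMMA 2. *For every set $J$ of $k$ slots, the probability that they are all low and pairwise non-adjacent is less than $z^{-3k}$.*

*Proof.* By symmetry, let $J=\{1,\dots,k\}$. Define

$$
\Phi(\omega):=\frac\gamma2\,\#\{i\in J:i\text{ is not low}\}+\#\{\text{adjacent pairs in }J\},\qquad\theta:=\mathbb E\,e^{-\Phi}.
$$

The probability in question is at most $\theta$. Suppose that $\theta\ge z^{-3k}$. Let $\mathbb P'$ and $\mathbb E'$ refer to the distribution $\mu':=e^{-\Phi}\mu/\theta$, with $S$ drawn given $\omega$ as before. This distribution is invariant under permutations of $J$. As $\mathbb E'e^{\Phi}=1/\theta$, Jensen's inequality gives

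$$
\mathbb E'\Phi\le3k\log z. \tag{5}
$$

We contradict (5) in two steps.

*Step 1: pairs of low slots of $J$ often lie in $S$.* By (5), $\mathbb P'(1\text{ is not low})\le6\log z/\gamma\le1/4$. Changing slot 1 from low to high increases $\Phi$ by $\gamma/2$, so

$$
1\ge\mathbb P'(1\text{ high})=\mathbb E'\big[\mathbf 1_{\{1\text{ low}\}}e^{\gamma/2}(1+\pi_1)^{-\beta}\big]\ge\mathbb E'\big[\mathbf 1_{\{1\text{ low}\}}e^{\gamma/2-\beta\pi_1}\big].
$$

The event that slot 1 is low and $\pi_1\le\gamma/(4\beta)$ thus has probability at most $e^{-\gamma/4}\le1/4$. With probability at least $1/2$, therefore, slot 1 is low and $\pi_1>\gamma/(4\beta)$.

Let $Y$ be the number of low slots in $S\cap J$. We obtain $\mathbb E'Y\ge k\gamma/(8\beta)\ge k/(8z)\ge2$. Let $\mathcal L$ be the event that slots 1 and 2 are both low. Then

$$
\beta\,\mathbb E'[\pi_{12}\mathbf 1_{\mathcal L}]=\beta\,\frac{\mathbb E'[Y(Y-1)]}{k(k-1)}\ge\frac{\beta(\mathbb E'Y)^2}{2k^2}\ge\frac{\gamma^2}{128\beta}=\frac L{128}. \tag{6}
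$$

*Step 2: such pairs are often adjacent.* Fix the states of slots $3,\dots,s$. Let $\omega^0$ be the configuration in which slots 1 and 2 are empty. Let $\omega^{uv}$ be the one in which they are low and hold $u$ and $v$. Define

$$
a_u:=z\,\mathbb P(\text{no slot of }S\text{ holds a neighbor of }u\mid\omega^0),
$$

and let $d_u$ be the number of slots in $J\setminus\{1,2\}$ holding a neighbor of $u$. Summing over the stable sets which do not contain both 1 and 2 gives

$$
\big(1-\pi_{12}(\omega^{uv})\big)Z(\omega^{uv})=Z(\omega^0)(1+a_u+a_v).
$$

With $F(u,v):=e^{-d_u-d_v}(1+a_u+a_v)^{-\beta}$, it follows that

$$
\mu'(\omega^{uv})\,e^{A_{uv}}\big(1-\pi_{12}(\omega^{uv})\big)^{-\beta}=\frac{e^{-\gamma}\mu'(\omega^0)}{\delta^2n^2}\,F(u,v). \tag{7}
$$

Let $T$ have the Gamma distribution with shape $\beta$ and scale 1, so that $\mathbb E_Te^{-Ta}=(1+a)^{-\beta}$ for $a\ge0$. Then $F(u,v)=\mathbb E_T[g_T(u)g_T(v)]$, where $g_T(u):=e^{-d_u-Ta_u}\in[0,1]$. Averaging (3) over $T$ gives

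$$
\sum_{u,v}A_{uv}F(u,v)\ge p\Big(\sum_{u,v}F(u,v)-\delta^2n^2\Big).
$$

We multiply this by $e^{-\gamma}\mu'(\omega^0)/(\delta n)^2$, apply (7), and sum over the states of slots $3,\dots,s$. Since $\pi_{12}=0$ when slots 1 and 2 are adjacent, we obtain

$$
e\,\mathbb P'(1,2\text{ adjacent})\ge p\big(\mathbb E'[\mathbf 1_{\mathcal L}(1-\pi_{12})^{-\beta}]-1\big)\ge p\big(\mathbb E'e^{\beta\pi_{12}\mathbf 1_{\mathcal L}}-2\big)\ge p\,(e^{L/128}-2).
$$

The last step uses Jensen's inequality and (6). By (4),

$$
\mathbb E'\Phi\ge\binom k2\frac{p\,(e^{L/128}-2)}{e}\ge\frac{10}{e}\,k\log z,
$$

which contradicts (5). Q.E.D.

### 3.2. Extracting the subgraph

*Proof of Theorem 2.* There are at most $(ez)^k\le z^{2k}$ sets of $k$ slots. By Lemma 2, a stable set of $k$ low slots exists with probability at most $z^{-k}$. The expected number of low slots in $S$ is thus at most $k+sz^{-k}\le2k$. With Lemma 1, this gives

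$$
\mathbb E|S|\le2k+4sL/\gamma.
$$

For fixed $\omega$, $\log Z$ equals the entropy of $S$ plus the expected logarithm of its activity. Compare $S$ with the random subset of slots whose law is proportional to $z^{-|S|}$. Nonnegativity of relative entropy bounds the entropy of $S$ by $\mathbb E[|S|\mid\omega]\log z+s/z$. Each activity is at most $2z\le z^2$, so

$$
\mathbb E\log Z\le3\,\mathbb E|S|\log z+k\le(7k+12sL/\gamma)\log z.
$$

We now vary $\gamma$, recalling that $\beta=\gamma^2/L$ and $\gamma\le Lz$:

$$
-\frac{d}{d\gamma}\log\Xi(\gamma)=\frac{2\gamma}L\,\mathbb E\log Z+\mathbb E\,\#\{\text{low slots}\}\le39\,s\log z.
$$

Let $D:=Lz\log z$. The configurations in which all slots are high have total mass 1, and $Z\le(1+2z)^s$. At $\gamma=24\log z$, therefore, $-\log\Xi\le576\,s\log^2z\,\log(1+2z)/L\le sD$. Integrating up to $\gamma=Lz$ yields

$$
\Xi(Lz)\ge e^{-40sD}. \tag{8}
$$

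Fix $\gamma=Lz$, so that $\beta k\log z=sD$. The states of one slot have total mass at most 3. Hence the configurations with $Z>z^{41k}$ have total weight at most $3^se^{-41sD}$.

Call a slot *wasted* if it is empty or holds the same vertex as an earlier slot. Whatever the earlier states are, the states which waste a given slot have total mass at most $\delta+2s/n\le3\delta$. By (4), the configurations with at least $s/2$ wasted slots have total weight at most $2^s3^s\delta^{s/2}\le e^{-41sD}$.

These two contributions sum to less than the bound in (8). Some configuration thus has $Z\le z^{41k}$ and holds a set $U$ of at least $s/2$ distinct vertices. As $Z\ge z^{\alpha(U)}$, we conclude that $\alpha(U)\le41k$. Q.E.D.

COROLLARY 1. *There is a constant $C$ such that, for all integers $r\ge2$ and $\kappa\ge1$ and every $K\ge1$, each graph with $\alpha(G)\le K\kappa$ and $n\ge\kappa(Kr)^{Cr\log r}$ contains $r\kappa$ vertices with stability number at most $\kappa$.*

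*Proof.* Suppose that $\kappa\ge C_0r$. By Turán's theorem, $G$ is $(\delta,p)$-dense with $\delta=5Kr\kappa/n$ and $p=1/(2K\kappa)$. For $C$ large, Theorem 2 applies with $2Kr$ in place of $K$.

If $\kappa<C_0r$, the Erdős–Szekeres bound shows that every set of at least $(C_0Kr+1)^r$ vertices contains a clique of size $r$. For $C$ large, we can remove $\kappa$ disjoint such cliques and take their union. Q.E.D.

## 4. The Upper Bound on the Gap

Turán's theorem guarantees a local density of order $1/\alpha(G)$. For Theorem 1, we need to improve on this by a factor of up to $\ell$, which we do by passing to an extremal subgraph.

### 4.1. An extremal subgraph

LEMMA 3. *For every graph $G$ and every $t>0$, there is a set $W\subseteq V$ with $|W|\ge e^{-\alpha(G)/t}|V|$ such that, for each stable set $J\subseteq W$, at most $e^{-|J|/t}|W|$ vertices of $W\setminus J$ have no neighbor in $J$.*

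*Proof.* Let $W$ minimize $\alpha(W)-t\log|W|$ over all nonempty sets. Comparison with $V$ gives the bound on $|W|$. Let $W_J$ be the set of vertices of $W\setminus J$ with no neighbor in $J$. We have $\alpha(W_J)\le\alpha(W)-|J|$. If $W_J$ is nonempty, comparison with it gives $|W_J|\le e^{-|J|/t}|W|$. Q.E.D.

The next lemma is, up to constants, a case of the lower bound in (1); see also Feige (2004). Let $a_0:=\kappa\ell/(48\lambda)$.

LEMMA 4. *For $N$ large, every graph with at least $\kappa N^{1/4}$ vertices and stability number at most $a_0$ contains a set $U$ with $|U|\ge3\ell^2\kappa$ and $\alpha(U)\le\kappa$.*

*Proof.* Apply Lemma 3 with $t=\kappa/(6\lambda)$, so that $|W|\ge\kappa N^{1/8}$. Choosing vertices one at a time, we see that the number of stable sets of size $\kappa+1$ in $W$ is at most

$$
\frac{|W|^{\kappa+1}e^{-\kappa(\kappa+1)/(2t)}}{(\kappa+1)!}\le\Big(\frac{e|W|}{(\kappa+1)\ell^3}\Big)^{\kappa+1}.
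$$

Let $s:=\lceil3\ell^2\kappa\rceil$. A uniformly random $s$-subset of $W$ contains each of these sets with probability at most $(s/|W|)^{\kappa+1}$. The expected number it contains is less than 1. Q.E.D.

LEMMA 5. *Let $h\ge2$ and $a\ge32h$, and let $G$ satisfy $\alpha(G)\le a$ and $|V|\ge4ae^{33h}$. Then $G$ has an induced subgraph on at least $e^{-34h}|V|$ vertices which either has stability number at most $a/2$ or is $(e^{-h},h/a)$-dense.*

*Proof.* Suppose that the first alternative fails. Apply Lemma 3 with $t=a/(32h)\ge1$, so that $|W|\ge e^{-32h}|V|$. Let $X\subseteq W$ satisfy $|X|\ge e^{-h}|W|$. Since $|X|/2\ge e^{-34h}|V|$, we can greedily cover at least half of $X$ with disjoint stable subsets of $X$, each of size greater than $a/2$.

Let $I$ be one of them, and let $B$ be the set of vertices in $W\setminus I$ with fewer than $|I|/(8t)$ neighbors in $I$. Applying Lemma 3 to a uniformly random subset $J$ of $I$ and taking expectations gives

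$$
|B|\,2^{-|I|/(8t)}\le|W|\Big(\frac{1+e^{-1/t}}2\Big)^{|I|}\le|W|e^{-|I|/(4t)}.
$$

Hence $|B|\le e^{-2h}|W|\le|X|/4$. Also $|I|\le a\le|X|/4$. At least $|X|/2$ vertices of $X$ therefore have $|I|/(8t)$ or more neighbors in $I$.

Summing over the sets $I$, we find at least $|X|^2/(32t)=(h/a)|X|^2$ ordered adjacent pairs in $X$. Thus $G[W]$ is $(e^{-h},h/a)$-dense. Q.E.D.

### 4.2. Covering the graph with rank inequalities

PROPOSITION 1. *Let $N$ be large, let $G$ be an $n$-vertex graph with $a:=\alpha(G)>\kappa$, and let $\rho:=\ell^2/(qma)$. Every set $X$ of at least $\kappa\sqrt N$ vertices contains a nonempty set $U$ with $\alpha(U)\le\kappa$ and $|U|\ge c\rho\,\alpha(U)$.*

*Proof.* If $\rho$ is bounded, a single vertex suffices, so we assume that $\rho$ exceeds a large constant. By (2), $\rho\le3\ell^2$ and $a\le3\kappa\ell^2$. Let $K:=aq/\ell$, so that $\rho=\ell/(mK)$. The size $b$ of a largest clique in $X$ satisfies

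$$
\frac\ell2\le\log\binom{a+b}b\le a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big). \tag{9}
$$

*Case 1: $q=1/2$.* As $\log(1+x)\le\sqrt x$, (9) gives $b\ge\ell^2/(16a)=\Omega(\rho)$. We take a largest clique.

In the remaining cases, $q=\lambda/\kappa$ and $a=48Ka_0$.

*Case 2: $K\le1/48$.* We apply Lemma 4 and use $\rho\le3\ell^2$.

*Case 3: $K>1/48$ and $\kappa\le\ell^3$.* Here $\log(1/q)\le3m$. Let $y:=\ell/b$. If $y\ge1$, then (9) gives

$$
y/2\le1+\log(1+Ky/q)\le1+\log y+K+\log(1/q).
$$

Thus $y=O(Km)$, which also holds if $y<1$. Again $b=\Omega(\rho)$, and we take a largest clique.

*Case 4: $K>1/48$ and $\kappa>\ell^3$.* Here $m=\lambda$ and $K\le\ell$. Let $j:=\lceil\log_2(48K)\rceil$ and $h:=\ell/(136j)$. Starting from $G[X]$, we apply Lemma 5 successively with the bounds $a,a/2,\dots,a/2^{j-1}$. We stop if the dense alternative occurs.

Each subgraph obtained has at least $\kappa\sqrt N e^{-34hj}=\kappa N^{1/4}$ vertices. The lemma applies at every step because, for $N$ large,

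$$
h\ge2,\qquad a/2^{j-1}\ge a_0\ge32h,\qquad 4ae^{33h}\le12\kappa\ell^2N^{33/136}\le\kappa N^{1/4}.
$$

If the dense alternative never occurs, the last subgraph has stability number at most $a_0$, and Lemma 4 applies. Otherwise, we have an $(e^{-h},p)$-dense subgraph on at least $\kappa N^{1/4}$ vertices, where

$$
p:=\frac ha=\frac{\lambda}{K'\kappa},\qquad K':=136jK>2.
$$

Let $r:=c\rho=c\ell/(\lambda K)$ for a small constant $c$. We have $2\le r\le\ell$, and so $p\ge(\log r)/(K'\kappa)$. Since $j\log K'=O(K)$ for $K>1/48$, we can fix $c$ so that

$$
C_0\,r\log r\log K'\le\frac{C_0\,c\,\ell\log K'}{K}\le h.
$$

Finally, $\kappa>\ell^3\ge C_0r$ and $e^{-h}\kappa N^{1/4}\ge5r\kappa$. Theorem 2, with $K'$ in place of $K$, gives the required set. Q.E.D.

*Proof of the upper bound in Theorem 1.* We may assume that $a=\alpha(G)>\kappa$. Remove sets given by Proposition 1 until fewer than $\kappa\sqrt N$ vertices remain. Adding their RIs to the inequalities $x_j\le1$ for the remaining vertices gives

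$$
\frac{\mathrm{UB}_\kappa(G)}a\le\frac n{c\rho a}+\sqrt N=\frac{nqm}{c\,\ell^2}+\sqrt N.
$$

By (2), $\sqrt N\le nqm/\ell^2$ for $N$ large. Q.E.D.

## 5. The Lower Bound on the Gap

The lower bound is attained by the Erdős–Rényi graph $\mathcal G(n,p)$, with $p$ a small multiple of $q$. To control all of its subsets at once, we need an estimate on the lower tail of the stability number. Alon and Sudakov (2007, Lemma 3.1) give a weaker estimate of this kind. Such tails are also studied, by a different method, in the preprint *The paint number of random graphs* (arXiv:2612.48642). We prove the version we need in full and make no priority claim for it.

### 5.1. A weighted greedy algorithm

The following lemma is in the spirit of the bound of Ajtai et al. (1980) for triangle-free graphs. The control of vertex weights by an entropy term goes back to Johansson (1996).

LEMMA 6. *Let $D$ be sufficiently large and let $\Delta:=D/\log D$. Let $G$ and $B$ be graphs on the same $s$ vertices, with $B$ of maximum degree at most $\Delta$. Let $M$ be a symmetric matrix with zero diagonal and entries in $[-1,3]$ such that:*

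- *$M_{uv}=-1$ for every edge $uv$ of $G$ which is not in $B$;*
- *$\sum_vM_{uv}^2\le D$ for every $u$;*
- *$\|M\|_{\infty\to1}\le sD^{2/3}$.*

*Then $\alpha(G)\ge s/(400\Delta)$.*

*Proof.* Let $P_{uv}:=M_{uv}^2/D+\mathbf 1_{\{uv\in B\}}/\Delta$. The row sums of $P$ are at most 2, and its entries are at most $2/\Delta$. Let $T:=D^{1/20}$ and, for $x\ge0$, define

$$
\psi(t):=t-\frac{t\log t}{\log T},\qquad\Psi(x):=\sum_u\psi(x_u)-\frac14x^{\mathsf T}Px,
$$

with $\psi(0)=0$. We have $\psi(t)\le t+1/20$ for all $t\ge0$, and $\psi(t)<0$ for $t>T$.

We claim that, if $x\in[0,T]^V$ and $\Psi(x)\ge s/4$, there are a vertex $v$ with $x_v>0$ and a vector $x'\in[0,T]^V$ such that:

- $x'$ vanishes at $v$, at its neighbors in $G$, and wherever $x$ vanishes;
- $\Psi(x')\ge\Psi(x)-100\Delta$.

The all-one vector has $\Psi\ge s/2$. Starting from it, the claim can be applied at least $s/(400\Delta)$ times, and the chosen vertices form a stable set.

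To prove the claim, let $\sigma:=\sum_ux_u$. From $\Psi(x)\ge s/4$, we get $\sigma\ge s/5$ and $x^{\mathsf T}Px\le4\sigma$. Choose $v$ with probability $x_v/\sigma$, and let $y_u:=x_u(1+M_{uv})$. Below, $o(\cdot)$ refers to $D\to\infty$ and is uniform in everything else. For every vector $g$ with $\|g\|_\infty\le2T^2$,

$$
\Big|\mathbb E\sum_ug_uM_{uv}\Big|=\frac{|g^{\mathsf T}Mx|}\sigma\le10\,T^3D^{2/3}=o(\Delta). \tag{10}
$$

The inequality $(1+t)\log(1+t)\le t+t^2$, valid for $t\ge-1$, gives

$$
\psi(y_u)\ge\psi(x_u)+x_u\Big(1-\frac{1+\log x_u}{\log T}\Big)M_{uv}-\frac{x_uM_{uv}^2}{\log T}.
$$

Moreover, $\mathbb E\sum_ux_uM_{uv}^2\le D\,x^{\mathsf T}Px/\sigma\le4D$. By (10), passing from $x$ to $y$ decreases $\sum_u\psi$ by at most $80\Delta+o(\Delta)$ in expectation.

Next,

$$
y^{\mathsf T}Py-x^{\mathsf T}Px=2\sum_ux_u(Px)_uM_{uv}+\sum_{u,w}P_{uw}x_ux_wM_{uv}M_{wv}.
$$

The first term has expectation $o(\Delta)$ by (10). The second has expectation $\sigma^{-1}\sum_{u,v}M_{uv}\langle\xi_u,\eta_v\rangle$, where $\xi_u:=(x_uP_{uw}x_w)_w$ and $\eta_v:=(x_vM_{vw})_w$. We have $\|\xi_u\|\le2T^2/\sqrt\Delta$ and $\|\eta_v\|\le T\sqrt D$. By Grothendieck's inequality, this expectation is at most $20T^3D^{2/3}\sqrt{\log D}=o(\Delta)$.

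Obtain $x'$ from $y$ by setting to zero the entry at $v$, the entries at its neighbors in $B$, and all entries larger than $T$. At the other neighbors of $v$ in $G$, the vector $y$ already vanishes. These changes cannot increase the quadratic form, and removing an entry larger than $T$ increases $\sum_u\psi$. Removing any other entry $y_u$ costs at most $4x_u+1$. The expected cost is therefore at most

$$
4T+4\Delta\,x^{\mathsf T}Px/\sigma+\Delta+1\le17\Delta+o(\Delta).
$$

Altogether, $\mathbb E\Psi(x')\ge\Psi(x)-100\Delta$, so some $v$ satisfies the claim. Q.E.D.

### 5.2. The lower tail of the stability number

We condition on the rare event and apply the chain rule for relative entropy, an approach to lower tails used by Kozma and Samotij (2023).

PROPOSITION 2. *There is a constant $c_1\in(0,1/e)$ with the following property. Let $s,k$ be positive integers and $0<p\le1/2$. If $r:=s/k$ and $R:=(\log r)/(kp)$ are both at least $1/c_1$, then*

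$$
\mathbb P\big(\alpha(\mathcal G(s,p))\le k\big)\le\exp\big(-c_1\,s\,r\min\{\log(1/p),\ \log r\log R\}\big).
$$

*Proof.* Let $\varepsilon:=10^{-5}$, and take $c_1$ sufficiently small. Write the probability as $e^{-I}$, and suppose that the bound fails.

Let $G$ be $\mathcal G(s,p)$ conditioned on $\alpha\le k$. Order the pairs of vertices. Let $X_{uv}$ indicate whether $uv$ is an edge of $G$, and let $p_{uv}$ be its conditional expectation given the earlier pairs. The chain rule gives

$$
I=\sum_{u<v}\mathbb E\,\mathrm{kl}(p_{uv}),\qquad\mathrm{kl}(x):=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}. \tag{11}
$$

Let $B$ be the graph of the pairs with $p_{uv}>3/4$. We have $\mathrm{kl}(3/4)\ge\frac16\log(1/p)$: this holds at $p=1/2$, and the derivative of the left-hand side with respect to $\log(1/p)$ is at least $1/2$. By (11),

$$
\mathbb E|E(B)|\le6c_1sr.
$$

Let $\bar p$ be the average of the numbers $\mathbb Ep_{uv}$. Suppose that $\bar p>\varepsilon(\log r)/k=\varepsilon Rp$. Then convexity and $\mathrm{kl}(x)\ge x\log(x/(ep))$ give $I\ge\frac\varepsilon8sr\log r\log R$, a contradiction. With $d:=\varepsilon r\log r$, we therefore have

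$$
\mathbb E\sum_{u<v}p_{uv}\le sd/2.
$$

Define a symmetric matrix $M$ by $M_{uv}:=(p_{uv}-X_{uv})/(1-p_{uv})$ for the pairs outside $B$, with all other entries zero. Its entries lie in $[-1,3]$ and equal $-1$ on the edges of $G$ outside $B$. Given the earlier pairs, $M_{uv}$ has mean zero and second moment at most $4p_{uv}$. In particular,

$$
\mathbb E\sum_{u,v}M_{uv}^2\le4sd.
$$

Let $\tau:=d^{-1/2}\le1/6$ and $x,y\in\{-1,1\}^s$. Each pair contributes $M_{uv}$ to $x^{\mathsf T}My$ with a coefficient in $[-2,2]$. Successive conditioning and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ give

$$
\mathbb E\exp\Big(\tau\,x^{\mathsf T}My-16\tau^2\sum_{u<v}p_{uv}\Big)\le1.
$$

Summing over the $4^s$ choices of $(x,y)$ and applying Jensen's inequality, we obtain

$$
\mathbb E\|M\|_{\infty\to1}\le\frac{s\log4}\tau+8\tau sd\le10s\sqrt d.
$$

By Markov's inequality, some outcome satisfies all of

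$$
|E(B)|\le24c_1sr,\qquad\sum_{u,v}M_{uv}^2\le16sd,\qquad\|M\|_{\infty\to1}\le40s\sqrt d.
$$

Let $D:=64d$. Delete the vertices of degree more than $192c_1r$ in $B$, and those with $\sum_vM_{uv}^2>D$. There remain $s'\ge s/2$ vertices.

For $c_1$ small, $r\le D\le r^2$, so $\Delta=D/\log D$ lies between $32\varepsilon r\ge192c_1r$ and $64\varepsilon r$. Also $40s\sqrt d\le10s'\sqrt D\le s'D^{2/3}$. Lemma 6 applies to the remaining vertices and gives $\alpha(G)\ge s/(51200\,\varepsilon r)>k$. This contradicts the conditioning. Q.E.D.

### 5.3. A fractional point in the closure

*Proof of the lower bound in Theorem 1.* Let $p:=c_1q/2$, $r:=\lceil4\ell/(c_1m)\rceil$, and $s:=r\kappa$. For $N$ large, $s\le n/2$ and $\log r\ge\lambda/2$. As $\kappa q\le\lambda$, we have $(\log r)/(\kappa p)\ge1/c_1$.

By Proposition 2, a fixed set of $s$ vertices of $\mathcal G(n,p)$ has stability number at most $\kappa$ with probability at most $e^{-c_1srm/2}\le N^{-2s}$. There are at most $(eN/r)^s\le N^s$ such sets.

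Let $a:=1+\lceil4\ell/p\rceil$. Since $np\le N\ell$, the expected number of stable sets of size $a$ is at most

$$
\Big(\frac{en}a\,e^{-p(a-1)/2}\Big)^a\le N^{-a}. \tag{12}
$$

With probability at least $1-2/N$, therefore, the graph has $\alpha(G)<a$ and every set with stability number at most $\kappa$ has fewer than $s$ vertices. Fix such a graph.

Call $U$ *bad* if $\alpha(U)\le\kappa$ and $|U|>2r\alpha(U)$. Take a maximal family of disjoint bad sets. If their stability numbers summed to at least $\kappa/2$, some subfamily would have a sum in $[\kappa/2,\kappa]$. Its union would have stability number at most $\kappa$ and more than $s$ vertices, which is impossible. Hence the union $Y$ of the whole family satisfies $\alpha(Y)\le\kappa$, and so $|Y|<s\le n/2$.

Let $x_j:=0$ for $j\in Y$ and $x_j:=1/(2r)$ otherwise. By maximality, no subset of $V\setminus Y$ is bad, so $x$ satisfies every RI with a RHS of at most $\kappa$. Thus

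$$
\frac{\mathrm{UB}_\kappa(G)}{\alpha(G)}\ge\frac n{4ra}=\Omega\Big(\frac{nqm}{\ell^2}\Big).
$$

Q.E.D.

The same random graphs show that the exponent in Corollary 1 has the right order.

COROLLARY 2. *There are constants $c$, $C$, and $r_0$ such that, for all integers $r\ge2$ and $\kappa\ge1$ with $N=n/\kappa$ sufficiently large in terms of $r$,*

$$
f(n,r\kappa,\kappa+1)\ge\kappa N^{c/(r\log r)}.
$$

*If, in addition, $r\ge r_0$ and $\kappa\ge\sqrt n$, then $f(n,r\kappa,\kappa+1)\le\kappa N^{C/(r\log r)}$.*

*Proof.* For the lower bound, apply Corollary 1 with $K=N^{c/(r\log r)}$ and $c$ small. We have $K\ge r$ for $N$ large, so its assumption on $n$ holds.

For the upper bound, let $r_0:=2/c_1$, $T:=N^{2/(c_1r\log r)}$, $p:=1/(\kappa T)$, and $s:=r\kappa$. As $\kappa\ge N$, we have $\log(1/p)\ge\ell$. By Proposition 2, a fixed set of $s$ vertices of $\mathcal G(n,p)$ has stability number at most $\kappa$ with probability at most $N^{-2s}$. The union bound and (12) give a graph with no such set and with stability number $O(\kappa T\ell)$. For $N$ large, this is at most $\kappa T^2$. Q.E.D.

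## 6. Concluding Remarks

Theorem 1 gives the order of the worst-case gap of the closure introduced by Coniglio and Gualandi (2022) at every level $\kappa\le n/16$. Erdős–Rényi graphs, one of the families in their experiments, are extremal up to a constant factor when their density is a small multiple of $q$. The theorem also shows which inequalities attain the guarantee. For polylogarithmic $\kappa$, cliques and uniform samples from a suitable subgraph suffice. Beyond that range, our proof uses the biased samples of Section 3.

Two questions remain open here. The proof of Theorem 2 is existential, and a way of sampling from its distribution would give a separation heuristic with a provable guarantee. Moreover, we have not treated weighted objective functions. For these, even the closure of all RIs has an unbounded gap, as follows from the separation between the fractional chromatic number and the Hall ratio (see Steiner 2024 and the references therein).
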